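# Optimal Growth Models with Unbounded Returns: The Bellman Equation without Transversality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Le Van and Morhaim proved that the value function $V$ of a deterministic optimal growth model is the only upper semi-continuous solution to the Bellman equation that satisfies two transversality conditions. We study when such conditions are needed. Under their assumptions, and with no continuity required of solutions, we give a necessary and sufficient condition for the second one to be replaceable by finiteness.

We then consider discounted convex models with free disposal, finite value at positive stocks, and returns obeying a scaling inequality satisfied by logarithmic and power utilities. The technology has two growth factors, $\rho_0$ and $\rho_\infty$. Suppose that returns to scale are constant, or that both factors differ from one. Among the upper semi-continuous solutions that are finite at positive stocks, $V$ is then the least if and only if $\rho_0\ge1$, and the greatest if and only if $\rho_\infty\le1$. For these convex models we also find exactly when value iteration needs no lower bound on a finite initial function.

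## 1 Introduction

When returns are unbounded, the Bellman equation may have solutions other than the value function $V$. Uniqueness theorems therefore restrict the class of candidates. Boyd (1990) uses a weighted norm, as do Peng, Stachurski and Yeh (2026) in a much more general setting. Alvarez and Stokey (1998) use homogeneity. Rincón-Zapatero and Rodríguez-Palmero (2003) and Martins-da-Rocha and Vailakis (2010) use local contractions.

Le Van and Morhaim (2002, Theorem 2) show, with no contraction argument, that $V$ is the only upper semi-continuous (u.s.c.) solution $W$ such that

**(T1)** $\limsup_t\beta^tW(x_t)\le0$ along every feasible path,

**(T2)** $\lim_t\beta^tW(x_t)=0$ along every feasible path of finite utility.

Kamihigashi (2014) dispenses with topology and places similar conditions on the endpoints of an order interval. Wiszniewska-Matyszkiel and Singh (2021) prove that a terminal condition of this type is necessary as well as sufficient for a given solution to be $V$.

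These results provide a test for a candidate. They do not say whether any finite solution fails the test. This matters most for (T2). With logarithmic utility, paths of finite utility approach the origin very fast, so (T2) restricts the unknown function at its singularity.

We address this question in two steps. First, with no convexity, we show that (T2) can be replaced by finiteness exactly when the model has a *delay property* (Theorem 1). For $\beta<1$, the property says that almost optimal paths can join, with arbitrarily long delays, every finite-utility path issued from a suitable state. This theorem asks no continuity of solutions.

Our main results concern discounted convex models with free disposal, a scaling inequality on returns, and $V$ finite at strictly positive stocks. Let $\rho_0$ be the supremum of the factors by which a strictly positive stock can be multiplied in one period. Let $\rho_\infty$ be the supremum of the factors attainable at every scale along some ray. Consider the u.s.c. solutions that are finite at strictly positive stocks. Theorems 2 and 3 give the following.

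- If $\rho_0>1$, all of them are at least $V$. If $\rho_0<1$, a continuum of them lie below $V$.
- If $\rho_\infty<1$, all of them are at most $V$. If $\rho_\infty>1$, a continuum of them lie above $V$.
- Under constant returns, the critical cases $\rho_0=1$ and $\rho_\infty=1$ fall on the side of uniqueness. Where uniqueness fails, growth bounds on a single ray restore it. These bounds are sharp whenever $V$ satisfies them.

The critical cases are the hard ones. When $\rho_0=1$, every feasible path may tend to the boundary of the state space, where nothing is assumed about $W$. We overcome this with an inclusion between reachable sets whose constant depends only on the number of goods (Proposition 1). Without constant returns, we settle the critical cases for the one-sector model. With several goods we then obtain only sufficient conditions on the technology.

The plan is as follows. Section 2 sets out the model, and Section 3 treats the general case. Section 4 studies the growth of convex technologies. Section 5 contains the main theorems, Section 6 deals with value iteration, and Section 7 gives examples.

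## 2 The Model

Let $X=\mathbb R^n_+$, $X^\circ=\mathbb R^n_{++}$ and $e=(1,\dots,1)$. We write $\|x\|$ for the maximum norm and $\min x$ for the smallest coordinate of $x$. We put $\underline x=\min\{1,\min x\}$ and $\overline x=\max\{1,\|x\|\}$. The problem is

$$\text{Maximize }\sum_{t=0}^{\infty}\beta^tF(x_t,x_{t+1})\quad\text{s.t. } x_{t+1}\in\Gamma(x_t),\quad x_0\in X\text{ given.}$$

Let $D\subset X\times X$ be the graph of $\Gamma$. Let $\Pi(x)$ be the set of feasible paths $\tilde x=(x_0,x_1,\dots)$ with $x_0=x$, and let $\Gamma^t(x)$ be the set of their positions at date $t$. Paths carry the product topology. The shifted path is $\sigma\tilde x=(x_1,x_2,\dots)$.

Two assumptions are made throughout.

**(A1)** $\Gamma$ has non-empty values and a closed graph, and maps bounded sets to bounded sets. The function $F:D\to\mathbb R\cup\{-\infty\}$ is u.s.c., and $\beta>0$.

**(A2)** For every bounded $B\subset X$,
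$$\tau_t(B):=\sup\Big\{\sum_{j\ge t}\beta^jF^+(x_j,x_{j+1}):\ x\in B,\ \tilde x\in\Pi(x)\Big\}\to0\quad\text{as }t\to\infty .$$

Since $F$ is bounded above on compact sets, $\tau_0(B)$ is finite. We may therefore define
$$u_t(\tilde x)=\sum_{j<t}\beta^jF(x_j,x_{j+1}),\qquad u=\lim_tu_t,\qquad V(x)=\sup_{\Pi(x)}u<+\infty ,$$
and $\Pi'(x)=\{\tilde x\in\Pi(x):u(\tilde x)>-\infty\}$.

From Section 4 on we add the following.

**(A3)** $\beta<1$, $D$ is convex, and $\Gamma(e)$ meets $X^\circ$. Disposal is free: if $(x,y)\in D$, $x'\ge x$ and $0\le y'\le y$, then $(x',y')\in D$ and $F(x',y')\ge F(x,y)$.

**(A4)** There is $\omega:(0,1)\to\mathbb R_+$, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, such that
$$F((1-\varepsilon)p+\varepsilon p')\ge F(p)-\omega(\varepsilon)(1+|F(p)|)$$
for all $\varepsilon\in(0,1)$ and all $p,p'\in D$ with $F(p)>-\infty$.

**(A5)** $V>-\infty$ on $X^\circ$.

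**Comments on the assumptions**

(A1) and (A2) follow from the hypotheses (H1), (H2), (H4), (H5), (H6) of Le Van and Morhaim's uniqueness theorem. (A3)–(A5) are additional.

(A4) is a convex counterpart of their (H10b). It holds if $F$ is concave and bounded below. It also holds if $F=\ln c$ or $F=c^\theta/\theta$, where $\theta\neq0$ and $c\ge0$ is concave on $D$, because $c((1-\varepsilon)p+\varepsilon p')\ge(1-\varepsilon)c(p)$. Sums of such logarithms satisfy it too.

The Bellman operator is $Tv(x)=\sup_{y\in\Gamma(x)}\{F(x,y)+\beta v(y)\}$. A *solution* is any $W:X\to\mathbb R\cup\{-\infty\}$ with $TW=W$. If $v$ is a solution, or is bounded above on bounded sets, induction gives
$$T^tv(x)=\sup_{\tilde x\in\Pi(x)}\{u_t(\tilde x)+\beta^tv(x_t)\}.\tag{1}$$

A *terminal reward* is a function $b$ from feasible paths to $\mathbb R\cup\{-\infty\}$ that is bounded above on each $\Pi(x)$ and satisfies $b(\tilde x)=\beta b(\sigma\tilde x)$. We put $W_b(x)=\sup_{\Pi(x)}(u+b)$. For $b=0$ this is $V$. The next two lemmas use standard arguments.

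**Lemma 1** *Assume (A1) and (A2).*

*(i) For every terminal reward $b$, $W_b$ is a solution. If $b$ is u.s.c., the supremum defining $W_b$ is attained and $W_b$ is u.s.c.*

*(ii) $\limsup_tT^t0(x)\le V(x)$ for every $x$.*

**Proof:** (i) The first claim follows from $(u+b)(\tilde x)=F(x_0,x_1)+\beta(u+b)(\sigma\tilde x)$.

Let $B$ be compact. By (A1), the paths starting in $B$ form a compact set. On this set $u=\inf_t\{u_t+\tau_t(B)\}$ is u.s.c. So if $b$ is u.s.c., the supremum is attained. For each real $c$, the set $\{x\in B:W_b(x)\ge c\}$ is then the projection of the compact set $\{u+b\ge c\}$, and is closed.

(ii) The u.s.c. functions $w_t=\min_{j\le t}\{u_j+\tau_j(\{x\})\}$ decrease to $u$ on the compact set $\Pi(x)$. Hence $\max w_t\to V(x)$. Since $u_t\le w_t$, the claim follows from (1). Q.E.D.

**Lemma 2** *Assume (A1) and (A2), and let $W$ be a solution.*

*(i) If $W(x)>-\infty$ and $\eta>0$, some $\tilde x\in\Pi(x)$ satisfies $u_t(\tilde x)+\beta^tW(x_t)\ge W(x)-\eta$ for all $t$.*

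*(ii) $W$ satisfies (T1) if and only if $W\le V$.*

**Proof:** (i) Choose successively $x_{t+1}\in\Gamma(x_t)$ with
$$\beta^tF(x_t,x_{t+1})+\beta^{t+1}W(x_{t+1})\ge\beta^tW(x_t)-\eta2^{-t-1},$$
and add these inequalities.

(ii) Under (T1), the path in (i) has $u(\tilde x)\ge W(x)-\eta$. Hence $W\le V$. The converse follows from $\beta^tV(x_t)\le\tau_t(\{x_0\})$. Q.E.D.

## 3 The Bellman Equation: The General Case

When $V(x)$ is finite, consider the positions at date $s$ of the $\varepsilon$-optimal paths from $x$:
$$R_s^\varepsilon(x)=\{x_s:\tilde x\in\Pi(x),\ u(\tilde x)\ge V(x)-\varepsilon\}.$$

**Theorem 1** *Assume (A1) and (A2). Let $V$ be finite at $x$ and on a non-empty set $E\subset X$. The following are equivalent.*

*(a) Every solution $W$ that satisfies (T1) and is finite on $E$ has $W(x)=V(x)$.*

*(b) For every $\varepsilon>0$ there is $z\in E$ with this property: for all $\tilde z\in\Pi'(z)$ and $\delta>0$, there are dates $s,t$ with $z_t\in R^\varepsilon_s(x)$ and $\beta^{s-t}<\delta$.*

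**Proof:** Assume (b) and let $W$ be as in (a). By Lemma 2(ii), $W\le V$. Fix $\varepsilon>0$ and take $z$ as in (b). Let $\tilde z\in\Pi(z)$ be given by Lemma 2(i) with $\eta=1$. By (T1), $\tilde z\in\Pi'(z)$. Since $u_t(\tilde z)+\beta^tV(z_t)\le V(z)$, we have for all $t$
$$\beta^t\big(V(z_t)-W(z_t)\big)\le C:=V(z)-W(z)+1.$$
If $\tilde x$ is $\varepsilon$-optimal from $x$ and $x_s=z_t$, then
$$W(x)\ge u_s(\tilde x)+\beta^sW(z_t)\ge u_s(\tilde x)+\beta^sV(x_s)-C\beta^{s-t}\ge V(x)-\varepsilon-C\beta^{s-t}.$$
By (b), $W(x)\ge V(x)-\varepsilon$. This proves (a).

Now suppose that (b) fails for some $\varepsilon>0$. Put
$$G(y)=\sup\{\beta^{-s}:y\in R_s^\varepsilon(x)\},\qquad b(\tilde z)=-\limsup_t\beta^tG(z_t),$$
with $G(y)=0$ if there is no such $s$. Then $b\le0$ is a terminal reward. So $W_b$ is a solution, and it satisfies (T1) because $W_b\le V$.

Since (b) fails, every $z\in E$ has a path $\tilde z\in\Pi'(z)$ along which $\beta^tG(z_t)$ is bounded. Hence $W_b$ is finite on $E$. Every $\varepsilon$-optimal path from $x$ has $G(x_t)\ge\beta^{-t}$, and so $b(\tilde x)\le-1$. Therefore $W_b(x)\le V(x)-\min\{\varepsilon,1\}$, and (a) fails. Q.E.D.

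Take $E=\{V>-\infty\}$. Then (T1) and finiteness on $E$ single out $V$ among all solutions if and only if (b) holds at every $x\in E$. For $\beta<1$, condition (b) asks for arbitrarily long delays $s-t$. We now look for such delays in convex technologies.

## 4 On the Growth of Convex Technologies

Put $K_0=[0,e]$ and $K_t=\Gamma^t(e)$ for $t\ge1$. Under (A1) and (A3) we have $(0,0)\in D$ and $K_{t+1}=\Gamma(K_t)$. Each $K_t$ is compact and convex, and contains $[0,y]$ whenever it contains $y$. With $a=\min\{1,\min y\}$ for some $y\in\Gamma(e)\cap X^\circ$, the path $(a^te)$ is feasible. So $K_t$ meets $X^\circ$.

A feasible path multiplied by a number in $[0,1]$ remains feasible. With free disposal, this gives
$$\underline x\,K_t\subset\Gamma^t(x)\subset\overline x\,K_t\qquad(t\ge1).\tag{2}$$
Constant returns to scale means that $D$ is a cone. In that case $\Gamma^t(\lambda e)=\lambda K_t$ for $\lambda>0$ and $t\ge1$.

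Define
$$q_t=\max_{y\in K_t}\min y,\qquad Q_t=\max_{y\in K_t}\|y\|,$$
$$\rho_0=\sup\{\alpha:(x,\alpha x)\in D\text{ for some }x\in X^\circ\},$$
$$\rho_\infty=\sup\{\alpha:\text{there is }x\ne0\text{ with }(\lambda x,\alpha\lambda x)\in D\text{ for all }\lambda>0\}.$$
Then $0<\rho_0\le\infty$ and $0\le\rho_\infty\le Q_1$. For a cone, $\rho_0\le\rho_\infty$, and $\rho_\infty$ is the von Neumann expansion factor.

**Lemma 3** *Assume (A1) and (A3).*

*(i) $q_t\le\rho_0^t$ for $t\ge1$. If $\rho_0\ge1$, then $\liminf q_t^{1/t}\ge1$. If $x\in\Gamma(x)$ for some $x\in X^\circ$, in particular if $\rho_0>1$, then $\inf q_t>0$.*

*(ii) If $\rho_\infty\le1$, then $\limsup Q_t^{1/t}\le1$. If $\rho_\infty<1$, then $\sup Q_t<\infty$.*

**Proof:** Take a path from $e$, a number $\alpha>0$ and weights $w_j=w_0\alpha^{-j}>0$. The pair $(S,S')=\sum_{j<t}w_j(x_j,x_{j+1})$ lies in $(\sum_{j<t}w_j)D$, and
$$S'=\alpha(S-w_0e+w_tx_t),\qquad S\ge w_0e.\tag{3}$$

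(i) Take $\alpha=q_t^{1/t}$ and a path with $x_t=\alpha^te$. Then $S'=\alpha S$, so $\alpha\le\rho_0$.

Next let $(x,\alpha x)\in D$ with $x\in X^\circ$ and $\alpha\le1$. After scaling down we may assume $x\le e$. The path $(\alpha^tx)$ is feasible, so $q_t\ge\alpha^t\min x$. This gives the other two claims.

(ii) It suffices to show that $Q_t/\max\{1,\alpha^t\}$ is bounded whenever $\alpha>\rho_\infty$ and $\alpha\ne1$. Suppose that it tends to infinity along a subsequence. For each such $t$, take a path with $\|x_t\|=Q_t$, and take $w_0=\min\{1,\alpha^t\}$.

The weights sum to at most $c=\alpha/|\alpha-1|$, so $(S,S')\in cD$. By (3), $\|S'\|\to\infty$ and $S'\ge\alpha(S-e)$. Let $(x,y)$ be a cluster point of $(S,S')/\|(S,S')\|$. Then $y\ge\alpha x$. Since $D$ is closed, convex and contains the origin, $\lambda(x,y)\in D$ for all $\lambda>0$. Since $\Gamma(0)$ is bounded, $x\ne0$. Free disposal now gives $\alpha\le\rho_\infty$, a contradiction. Q.E.D.

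The next lemma turns sublinear growth into a fixed bound. It is the key to the critical cases. Its last step uses the labelling argument of Seidenberg (1959).

**Lemma 4** *Let $\xi:\mathbb N\to\mathbb R^n$ and $\Delta(t,s)=\max_i\{\xi_i(t)-\xi_i(s)\}$. Let $g:\mathbb N\to\mathbb R$ and $c\ge0$ satisfy, for every integer $L\ge0$,*
$$g(L)-c\le\liminf_t\Delta(t,t+L)\le\limsup_t\Delta(t,t+L)\le g(L).$$
*If $\limsup_Lg(L)/L\le0$, then $\liminf_Lg(L)\le c$.*

**Proof:** *Step 1. If $h\ge1$ is an integer and $nh\le L$, then for some $j\in\{1,\dots,n\}$*
$$g(L+jh)+g(L-jh)\ge2g(L)-2c-4.\tag{4}$$

Choose $t$ so large that $g(L')-c-1\le\Delta(t',t'+L')\le g(L')+1$ for all $t'\ge t$ and $0\le L'\le2L$. Consider the $n+1$ dates $t'=t,t+h,\dots,t+nh$. For two of them, say $t_1$ and $t_2=t_1+jh$, the same index $i$ attains the maximum in $\Delta(t',t'+L)$. Then
$$\begin{aligned}2(g(L)-c-1)&\le[\xi_i(t_1)-\xi_i(t_1+L)]+[\xi_i(t_2)-\xi_i(t_2+L)]\\&=[\xi_i(t_1)-\xi_i(t_2+L)]+[\xi_i(t_2)-\xi_i(t_1+L)]\\&\le g(L+jh)+g(L-jh)+2.\end{aligned}$$

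*Step 2. There are constants with $g(L)\le C_1+C_2\ln(1+L)$ for all $L$.*

Fix $C_2>4n^2(2c+4)$. For $\eta>0$ put $\psi(L)=C_2\ln(1+L)+\eta L$. The function $g-\psi$ tends to $-\infty$, so it has a maximum point $L_0$.

Suppose $L_0\ge n$ and let $h=\lfloor L_0/n\rfloor$. Then $1+L_0\le2nh$. For every $j\in\{1,\dots,n\}$, maximality gives
$$g(L_0+jh)+g(L_0-jh)-2g(L_0)\le C_2\ln\Big(1-\frac{j^2h^2}{(1+L_0)^2}\Big)\le-\frac{C_2}{4n^2}.$$
This contradicts (4). Hence $L_0<n$, and $g\le C_1+\psi$ with $C_1=\max_{L<n}g(L)$. Let $\eta\to0$.

*Step 3. Conclusion.*

Suppose that $g(L)\ge c+2\eta$ for all $L\ge L_1$, where $\eta>0$ and $L_1\ge1$. Fix an integer $m\ge1$ and consider the dates $t+kL_1$, $k=0,\dots,m^n$. If $t$ is large, any two of these dates $s<s'$ satisfy
$$\eta\le\Delta(s,s')\le g(s'-s)+\eta.$$

Give each date $s$ a label in $\mathbb N^n$. Its $i$-th entry is the largest number of steps in an increasing chain of these dates that ends at $s$ and along which $\xi_i$ falls by at least $\eta$ at each step. If $s<s'$, then $\Delta(s,s')\ge\eta$, so some entry is strictly larger at $s'$ than at $s$. The $m^n+1$ labels are thus distinct, and one of them has an entry at least $m$.

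The endpoints of the corresponding chain satisfy $\Delta\ge m\eta$. By Step 2,
$$m\eta\le\eta+C_1+C_2\ln(1+m^nL_1).$$
This is false for large $m$. Q.E.D.

**Proposition 1** *Assume (A1) and (A3), and let $D$ be a cone.*

*(i) If $0<\alpha\le\rho_0$, there are infinitely many $L$ such that $\alpha^LK_t\subset(n+1)K_{t+L}$ for all large $t$.*

*(ii) If $\alpha\ge\rho_\infty$, there are infinitely many $L$ such that $K_{t+L}\subset(n+1)\alpha^LK_t$ for all large $t$.*

**Proof:** Replacing $\Gamma$ by $\alpha^{-1}\Gamma$ divides both growth factors by $\alpha$, and divides $K_t$ by $\alpha^t$. So we may take $\alpha=1$. Let
$$d(t,s)=\ln\min\{\lambda>0:K_t\subset\lambda K_s\}.$$
Applying $\Gamma$ to the inclusion gives $d(t+1,s+1)\le d(t,s)$. Also $d(t,s)+d(s,t)\ge0$. Hence the limits
$$g(L)=\lim_td(t,t+L),\qquad g'(L)=\lim_td(t+L,t)$$
exist and are finite. Moreover $g(L)\le d(0,L)=-\ln q_L$ and $g'(L)\le d(L,0)=\ln Q_L$.

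Let $r_i(t)$ be the largest $i$-th coordinate of a point of $K_t$, and let $\xi_i(t)=\ln r_i(t)$. Convexity and free disposal give $[0,r(t)/n]\subset K_t\subset[0,r(t)]$. Therefore
$$\Delta(t,s)\le d(t,s)\le\Delta(t,s)+\ln n.$$

In case (i), Lemma 3(i) allows us to apply Lemma 4 to $\xi$ and $g$, with $c=\ln n$. So $g(L)<\ln(n+1)$ for infinitely many $L$, which is the claim. In case (ii), use Lemma 3(ii) and apply Lemma 4 to $-\xi$ and $g'$. Q.E.D.

Thus, when $\rho_0\ge1$, an economy with $n+1$ times the initial stock can reproduce the distant positions of another with arbitrarily long delays.

To construct other solutions we need an index of stocks whose best growth factor is constant. Such indices are related to the effective functionals of von Neumann–Gale models (see Makarov and Rubinov, 1970, for these models, and Matveenko, 1998) and to the antinorms of Guglielmi and Protasov (2013). We prove the version we need, which allows non-constant returns. The method is the perturbation argument familiar from nonlinear Perron–Frobenius theory.

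**Proposition 2** *Assume (A1) and (A3). Suppose $\rho_0<1$ (respectively $\rho_\infty>1$). There are a number $\mu=\rho_0$ (respectively $\mu\ge\rho_\infty$) and a concave, non-decreasing, u.s.c. function $\varphi$ on $X$ such that:*

*(a) $\underline x\le\varphi(x)\le\overline x$ for all $x$;*

*(b) $\varphi(y)\le\mu\varphi(x)$ for all $(x,y)\in D$;*

*(c) from every $x\in X^\circ$ there is a path with $\varphi(x_t)\ge\frac12\mu^t\varphi(x)$ for all $t$.*

**Proof:** Let $\mathcal C$ be the set of concave non-decreasing functions $\varphi:X^\circ\to\mathbb R_+$ with $\varphi(e)=1$. They satisfy (a), and hence are locally equi-Lipschitz. So $\mathcal C$ is convex, and compact for locally uniform convergence. For $x\in X^\circ$ put
$$P\varphi(x)=\sup\{\varphi(y):y\in\Gamma(x)\cap X^\circ\}.$$
This function is finite, positive, concave and non-decreasing.

We check that $P$ is continuous on $\mathcal C$. Let $\varphi_k\to\varphi$. Clearly $\liminf P\varphi_k(x)\ge P\varphi(x)$. Fix $\hat y\in\Gamma(x)\cap X^\circ$ and $\eta\in(0,1)$. The points $(1-\eta)y+\eta\hat y$, $y\in\Gamma(x)$, form a compact subset of $\Gamma(x)\cap X^\circ$. For $y\in X^\circ$ we have $(1-\eta)\varphi_k(y)\le\varphi_k((1-\eta)y+\eta\hat y)$. Hence $(1-\eta)\limsup P\varphi_k(x)\le P\varphi(x)$. Thus $P\varphi_k\to P\varphi$ pointwise, and locally uniformly by concavity.

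*Case $\rho_0<1$.* For each integer $k\ge2$, the Schauder–Tychonoff theorem gives $\varphi_k\in\mathcal C$ with
$$\varphi_k(x)=\min\{P\varphi_k(x)/\mu_k,\ k\min x\},\qquad\mu_k=P\varphi_k(e).$$
Then $\mu_k\varphi_k\le P\varphi_k$. So $\mu_k^t\le P^t\varphi_k(e)\le kq_t\le k\rho_0^t$ for all $t$, and $\mu_k\le\rho_0$. A cluster point $\varphi$ of $(\varphi_k)$ satisfies $P\varphi=\mu\varphi$ with $0<\mu\le\rho_0$. If $x\in X^\circ$, $\alpha>0$ and $(x,\alpha x)\in D$, then $\alpha<1$ and $\mu\varphi(x)\ge\varphi(\alpha x)\ge\alpha\varphi(x)$. Hence $\mu=\rho_0$.

*Case $\rho_\infty>1$.* The same theorem gives $\varphi_k\in\mathcal C$ with
$$\varphi_k(x)=\Big(1-\frac1k\Big)\frac{P\varphi_k(x)}{\mu_k}+\frac{e\cdot x}{kn},\qquad\mu_k=P\varphi_k(e).$$
For $1<\alpha<\rho_\infty$ there is a feasible path $(\alpha^tx)$ with $x\ne0$. Its average $(x_t)$ with the path $(a^te)$ stays in $X^\circ$, and
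$$\frac{\alpha^t\,e\cdot x}{2kn}\le\varphi_k(x_t)\le\Big(\frac{\mu_k}{1-1/k}\Big)^t\varphi_k(x_0).$$
Hence $\mu_k\ge(1-1/k)\rho_\infty$. A cluster point $\varphi$ satisfies $P\varphi=\mu\varphi$ with $\mu\ge\rho_\infty$.

In both cases extend $\varphi$ to $X$ by $\varphi(x)=\inf_{\eta>0}\varphi(x+\eta e)$. The extension is concave, non-decreasing and u.s.c., and satisfies (a). Mixing $(x,y)\in D$ with $(e,ae)$ gives
$$(1-\eta)\varphi(y)\le\varphi((1-\eta)y+\eta ae)\le\mu\varphi(x+\eta e).$$
Letting $\eta\to0$ proves (b).

For (c), take numbers $\lambda_t\in(0,1)$ with product $1/2$. Choose successively $x_{t+1}\in\Gamma(x_t)\cap X^\circ$ with $\varphi(x_{t+1})\ge\lambda_t\mu\varphi(x_t)$. Q.E.D.

## 5 The Bellman Equation: The Convex Case

By free disposal, every solution is non-decreasing, and hence bounded above on bounded sets. Let $\mathcal W$ be the set of u.s.c. solutions that are finite on $X^\circ$. It contains $V$, and its definition involves no transversality or growth condition.

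For a path $\tilde x$ of finite utility and a function $v$, put
$$N(\tilde x)=\sum_t\beta^t\big(1+|F(x_t,x_{t+1})|\big)<\infty,\qquad m_t(v,\lambda)=\beta^t\sup_{y\in\lambda K_t}v(y).$$

The next lemma says that a small part of the stock can be sent along any path at a small cost. Proportional perturbations of this kind are used by Ekeland and Scheinkman (1986) and Kamihigashi (2002) to derive transversality conditions for optimal paths.

**Lemma 5** *Assume (A1)–(A5). Let $v:X\to\mathbb R\cup\{-\infty\}$ be bounded above on bounded sets. Let $\tilde x\in\Pi'(x)$, $\varepsilon\in(0,1)$ and $t\ge1$. For all $x'\in X$ and $y\in\Gamma^t(x')$,*
$$T^tv((1-\varepsilon)x+\varepsilon x')\ge u_t(\tilde x)-\omega(\varepsilon)N(\tilde x)+\beta^tv(\varepsilon y).\tag{5}$$
*In particular,*
$$T^tv(x)\ge u_t(\tilde x)-\omega(\varepsilon)N(\tilde x)+m_t(v,\varepsilon\underline x).\tag{6}$$

**Proof:** Let $\tilde y\in\Pi(x')$ satisfy $y_t=y$. The path $(1-\varepsilon)\tilde x+\varepsilon\tilde y$ is feasible. By (A4), its first $t$ discounted returns add up to at least $u_t(\tilde x)-\omega(\varepsilon)N(\tilde x)$. By free disposal we may lower its position at date $t$ to $\varepsilon y$ without lowering this sum. Now (1) gives (5). For (6), take $x'=x$ and use (2). Q.E.D.

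Below, $W^+=\max\{W,0\}$ and $W^-=\max\{-W,0\}$.

**Theorem 2** *Assume (A1)–(A5).*

*(i) Suppose that $\limsup q_t>0$ (as is the case if $\rho_0>1$), or that $D$ is a cone and $\rho_0\ge1$. Then every solution $W$ that is finite on $X^\circ$ satisfies $W\ge V$ on $X^\circ$. If $W$ is u.s.c., this holds on $X$.*

*(ii) If $\rho_0<1$, then $\mathcal W$ contains a continuum of functions that satisfy (T1) and are strictly below $V$ on $X^\circ$. They are concave if $F$ is concave.*

*(iii) Let $D$ be a cone with $\rho_0<1$, and define $\gamma_0>0$ by $\rho_0^{\gamma_0}=\beta$. The conclusions of (i) hold for every solution such that*
$$W^-(\lambda e)=o(\lambda^{-\gamma_0})\quad\text{as }\lambda\to0.$$
*If $V$ satisfies this bound, then $o$ cannot be replaced by $O$.*

**Proof:** *(i) and the first part of (iii).* We claim that
$$\limsup_tm_t(W,\lambda)\ge0\quad\text{for all }\lambda\in(0,1].\tag{7}$$

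If $q_t\ge q>0$ for infinitely many $t$, then at those dates $m_t(W,\lambda)\ge\beta^tW(\lambda qe)$. The right side tends to $0$, which gives (7).

Now let $D$ be a cone. Put $\alpha=\min\{\rho_0,1\}$, $z_L=\lambda\alpha^Le/(n+1)$ and $\tau=\tau_0([0,e])$. For $L$ as in Proposition 1(i) and $t$ large,
$$\Gamma^t(z_L)=\frac{\lambda\alpha^L}{n+1}K_t\subset\lambda K_{t+L}.$$
By (1), $W(z_L)\le\tau+\beta^t\sup_{\Gamma^t(z_L)}W$. Therefore
$$m_{t+L}(W,\lambda)\ge-\beta^L\big(W^-(z_L)+\tau\big).$$
If $\rho_0\ge1$, then $z_L$ does not depend on $L$. If $\rho_0<1$, then $\beta^L$ is a constant multiple of $\|z_L\|^{\gamma_0}$, and the bound in (iii) applies. In both cases the right side tends to $0$ as $L\to\infty$. This proves (7).

Let $x\in X^\circ$ and let $\tilde x$ be optimal from $x$. By (6) and (7), $W(x)\ge V(x)-\omega(\varepsilon)N(\tilde x)$. Letting $\varepsilon\to0$ gives $W(x)\ge V(x)$. If $W$ is u.s.c., then for any $x\in X$,
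$$W(x)\ge\lim_{\eta\downarrow0}W(x+\eta e)\ge\lim_{\eta\downarrow0}V(x+\eta e)\ge V(x).$$

*(ii).* Take $\varphi$ and $\mu=\rho_0$ from Proposition 2. By (b), the sequence $\mu^{-t}\varphi(x_t)$ is non-increasing along every feasible path. Its limit $\ell(\tilde x)$ is therefore concave and u.s.c. in $\tilde x$, and
$$0\le\ell(\tilde x)\le\varphi(x_0),\qquad\ell(\sigma\tilde x)=\mu\ell(\tilde x).$$
For $x\in X^\circ$, let $\tilde z$ be the average of an optimal path $\tilde x$ and a path given by (c). By (A4) and the concavity of $\ell$,
$$u(\tilde z)\ge V(x)-\omega(\tfrac12)N(\tilde x),\qquad\ell(\tilde z)\ge\underline x/4.\tag{8}$$

Let $\rho_0^{\gamma_0}=\beta$. For $\kappa>0$, the function $-\kappa\ell^{-\gamma_0}$, taken to be $-\infty$ where $\ell=0$, is a u.s.c. terminal reward. By Lemma 1,
$$W^\kappa(x)=\max_{\tilde x\in\Pi(x)}\{u(\tilde x)-\kappa\,\ell(\tilde x)^{-\gamma_0}\}$$
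is a u.s.c. solution. It is finite on $X^\circ$ by (8). Since $W^\kappa(x)\le V(x)-\kappa\overline x^{\,-\gamma_0}$, it satisfies (T1) and is strictly below $V$ on $X^\circ$.

If $\kappa<\kappa'$, evaluating at a maximizer for $\kappa'$ gives $W^\kappa>W^{\kappa'}$ on $X^\circ$. If $F$ is concave, the maximand is concave on the convex set of all feasible paths, so $W^\kappa$ is concave.

*Second part of (iii).* For $\lambda\le1$, an optimal path from $\lambda e$ has $N(\tilde x)\le(1-\beta)^{-1}+2\tau-V(\lambda e)$. If $V$ satisfies the bound, (8) gives
$$W^\kappa(\lambda e)\ge-\kappa(\lambda/4)^{-\gamma_0}-o(\lambda^{-\gamma_0}).$$
So $W^\kappa$ satisfies the bound with $O$ in place of $o$, although $W^\kappa<V$ on $X^\circ$. Q.E.D.

**Theorem 3** *Assume (A1)–(A5).*

*(i) Suppose that $\liminf Q_t<\infty$ (as is the case if $\rho_\infty<1$), or that $D$ is a cone and $\rho_\infty\le1$. Then every solution satisfies $W\le V$, and hence (T1).*

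*(ii) If $\rho_\infty>1$, then $\mathcal W$ contains a continuum of functions $W\ge V$.*

*(iii) Let $D$ be a cone with $\rho_\infty>1$, and define $\gamma_\infty>0$ by $\beta\rho_\infty^{\gamma_\infty}=1$. The conclusion of (i) holds for every solution such that*
$$W^+(\lambda e)=o(\lambda^{\gamma_\infty})\quad\text{as }\lambda\to\infty.$$
*If $V$ satisfies this bound, then $o$ cannot be replaced by $O$.*

**Proof:** *(i) and the first part of (iii).* Suppose $W(x)>V(x)$. Apply Lemma 2(i) with $W(x)-\eta>V(x)$. We obtain $\tilde x\in\Pi(x)$ and $\delta>0$ such that $\beta^tW(x_t)\ge\delta$ for all large $t$. By (2), $x_t\in\overline xK_t$.

If $\liminf Q_t<\infty$, then $W(x_t)$ is bounded above along a subsequence. This is a contradiction.

Now let $D$ be a cone. Put $\alpha=\max\{\rho_\infty,1\}$ and $\lambda_L=2(n+1)\overline x\alpha^L$. For $L$ as in Proposition 1(ii) and $t$ large, $2x_{t+L}\in\Gamma^t(\lambda_Le)$. Apply (5) to an optimal path from $e$, with $x'=\lambda_Le$ and $\varepsilon=1/2$. For a constant $C$ independent of $t$ and $L$,
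$$W(\lambda_Le)\ge W\big(\tfrac12(1+\lambda_L)e\big)\ge-C+\beta^tW(x_{t+L})\ge-C+\delta\beta^{-L}.$$
If $\rho_\infty\le1$, the left side does not depend on $L$, which is absurd. If $\rho_\infty>1$, then $\beta^{-L}$ is a constant multiple of $\lambda_L^{\gamma_\infty}$, which contradicts the bound in (iii).

*(ii).* Take $\varphi$ and $\mu\ge\rho_\infty$ from Proposition 2, and define $\ell$ as in the previous proof. Let $\gamma>0$ satisfy $\beta\mu^\gamma=1$. For $\kappa\ge0$, the function $\kappa\ell^\gamma$ is a u.s.c. terminal reward. The corresponding solution $\hat W^\kappa$ satisfies
$$V(x)\le\hat W^\kappa(x)\le V(x)+\kappa\overline x^{\,\gamma},\tag{9}$$
and so belongs to $\mathcal W$. The function $\kappa\mapsto\hat W^\kappa(e)$ is $1$-Lipschitz, and it tends to infinity by (8). It therefore takes a continuum of values.

*Second part of (iii).* This follows from (9), since $\gamma\le\gamma_\infty$. Q.E.D.

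**Corollary 1** *Assume (A1)–(A5). Suppose that $D$ is a cone, or that $\rho_0\ne1$ and $\rho_\infty\ne1$. Then:*

*(i) $V$ is the least element of $\mathcal W$ if and only if $\rho_0\ge1$, and the greatest if and only if $\rho_\infty\le1$;*

*(ii) $V$ is the only element of $\mathcal W$ satisfying (T1) if and only if $\rho_0\ge1$;*

*(iii) $\mathcal W=\{V\}$ if and only if $\rho_\infty\le1\le\rho_0$.*

**Proof:** Combine Theorems 2 and 3 with Lemma 2(ii). Q.E.D.

Within (A1)–(A5), these criteria depend neither on $F$ nor on $\beta$.

**Comparison with earlier results**

For the models it covers, Corollary 1(ii) replaces (T2) by finiteness in Le Van and Morhaim's theorem in every case where this is possible. Part (iii) does the same for (T1) and (T2) together. There is no conflict with the necessity theorem of Wiszniewska-Matyszkiel and Singh (2021). The terminal conditions still hold, but here they follow from the equation.

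The case of bounded paths in Theorem 3(i) is standard. Rincón-Zapatero and Rodríguez-Palmero (2003) obtain uniqueness among all continuous functions when returns are real-valued and continuous and the state space is exhausted by invariant compact sets. In our setting returns may equal $-\infty$, no non-empty compact subset of $X^\circ$ is invariant, and a candidate may tend to $-\infty$ at the boundary at any speed.

The closest result to Theorem 1 that we know is due to Bertsekas (2018). He considers undiscounted non-negative costs with a cost-free absorbing destination. The non-negative solutions that vanish there lie between the optimal cost and the optimal cost over terminating policies. Theorem 1 needs no destination: whole paths take its place.

That other solutions come from rewards placed at infinity is the idea behind the max-plus Martin boundary of Akian, Gaubert and Walsh (2009). Examples of multiple solutions are also well known; see Wiszniewska-Matyszkiel and Singh (2021). Theorems 2(ii) and 3(ii) produce them in every model satisfying (A1)–(A5) with $\rho_0<1$ or $\rho_\infty>1$. Multiplicity under recursive utility is a different question, studied by Bloise, Le Van and Vailakis (2024).

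## 6 Algorithm to Compute the Value Function

Let $\mathcal F$ be the set of functions $v:X\to\mathbb R\cup\{-\infty\}$ that are bounded above on bounded sets and satisfy
$$\limsup_t\ \beta^t\sup_{\Gamma^t(x)}v\le0\quad\text{for all }x.$$
Le Van and Morhaim (Theorem 4(i)) prove $T^tv\to V$ for u.s.c. $v$ satisfying a locally uniform version of this condition, together with (T2). In convex models (T2) can be weakened or removed.

**Theorem 4** *Assume (A1)–(A5).*

*(i) Let $v\in\mathcal F$. If $\liminf_tm_t(v,\lambda)\ge0$ for all $\lambda\in(0,1]$, then $T^tv\to V$ pointwise on $X^\circ$. If $D$ is a cone, this condition is also necessary.*

*(ii) We have $T^tv\to V$ on $X^\circ$ for every $v\in\mathcal F$ that is finite on $X^\circ$ if and only if $\inf_tq_t>0$.*

**Proof:** (i) By (1),
$$T^tv(x)\le T^t0(x)+\beta^t\sup_{\Gamma^t(x)}v.\tag{10}$$
With Lemma 1(ii), this gives $\limsup T^tv\le V$. Under the stated condition, (6) applied to an optimal path gives $\liminf T^tv\ge V$ on $X^\circ$.

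For a cone and $x=\lambda e$, the last term of (10) is $m_t(v,\lambda)$. So convergence at $\lambda e$, together with Lemma 1(ii), implies $\liminf m_t(v,\lambda)\ge0$.

(ii) If $q=\inf q_t>0$, then $m_t(v,\lambda)\ge\beta^tv(\lambda qe)\to0$, and (i) applies.

Otherwise choose increasing dates $t_k$ such that $q_{t_k}$ decreases strictly to $0$. Take a continuous non-increasing $G:(0,\infty)\to\mathbb R_+$ with $G(q_{t_k})=\beta^{-2t_k}$. Let $v(x)=-G(\min x)$ on $X^\circ$, and $v=-\infty$ elsewhere. Then $v\in\mathcal F$, and
$$T^{t_k}v(e)\le\tau_0(\{e\})-\beta^{-t_k}\to-\infty.$$
Q.E.D.

## 7 Examples and Applications

### 7.1 Example 1: the one-sector model

Let $\Gamma(x)=[0,f(x)]$, $F(x,y)=U(f(x)-y)$ and $0<\beta<1$. The function $f:\mathbb R_+\to\mathbb R_+$ is continuous, concave and strictly increasing. The utility is $U(c)=\ln c$, or $U(c)=c^\theta/\theta$ with $\theta<1$, $\theta\ne0$. Then (A1), (A3) and (A4) hold, and
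$$\rho_0=\lim_{k\to0}f(k)/k,\qquad\rho_\infty=\lim_{k\to\infty}f(k)/k.$$

For the logarithm, (A2) and (A5) hold as well. Indeed, stocks grow at most geometrically, and along $x_{t+1}=f(x_t)/2$ consumption falls at most geometrically.

**Proposition 3** *Assume (A2) and (A5). Then $V$ is the only u.s.c. solution that is finite on $(0,\infty)$ if and only if $f$ has a positive fixed point. In that case $T^tv\to V$ on $(0,\infty)$ for every $v$ that is finite on $(0,\infty)$ and bounded above on bounded sets.*

**Proof:** Let $f(\bar k)=\bar k>0$. Since $f(k)/k$ is non-increasing, $q_t=Q_t=f^t(1)$ stays between $1$ and $\bar k$. Theorems 2(i), 3(i) and 4(ii) apply.

If there is no positive fixed point, then either $f(k)<k$ for all $k>0$, or $f(k)>k$ for all $k>0$. By Theorems 2(ii) and 3(ii), we may assume $\rho_0=1$ in the first case and $\rho_\infty=1$ in the second.

The orbit $k_j=f^j(1)$ tends monotonically to $0$ in the first case and to $\infty$ in the second. Put $d_j=|k_{j+1}-k_j|$. The ratio $d_{j+1}/d_j$ is the slope of a chord of $f$, and it tends to $1$. For fixed $j$ define
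$$z_t=\min\{k_{j+t},k_{j+t+1}\}+\frac{d_{j+t}}{t+1}.$$
Concavity gives
$$f(z_t)-z_{t+1}\ge\frac{d_{j+t+1}}{(t+1)(t+2)}.$$
The $t$-th root of the right side tends to $1$. So $\tilde z$ is feasible and has finite utility.

*First case.* Let $\nu(y)$ be the number of $i\ge0$ with $y<k_i$. Put $G(y)=\beta^{-\nu(y)}$ for $y<1$, so that $G(0)=\infty$, and put $G(y)=0$ for $y\ge1$. Then $G$ is lower semi-continuous. If $x<1$ and $y\le f(x)$, then $\nu(y)\ge\nu(x)+1$. Hence $\beta^tG(x_t)$ is non-decreasing along feasible paths, and $b=-\lim_t\beta^tG(x_t)$ is a u.s.c. terminal reward.

The path $\tilde z$ starts at $k_j$ and has $\nu(z_t)\le j+t+1$. So $W_b$ is finite at every $k_j$, and by monotonicity on $(0,\infty)$. But $W_b\le V-G<V$ on $(0,1)$.

*Second case.* Let $\nu(y)$ be the number of $i\ge0$ with $y\ge k_i$. The function $G=\beta^{-\nu}$ is finite and u.s.c. If $y\le f(x)$, then $\nu(y)\le\nu(x)+1$. Hence $\beta^tG(x_t)$ is non-increasing along feasible paths, and $b=\kappa\lim_t\beta^tG(x_t)$ is a non-negative u.s.c. terminal reward for each $\kappa>0$.

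For $j=0$, the path $\tilde z$ starts at $k_1$ and has $\nu(z_t)\ge t+1$. So $b(\tilde z)\ge\kappa$, and $W_b(k_1)>V(k_1)$ for large $\kappa$. Q.E.D.

**Remark 1** In Examples 2 and 4 of Le Van and Morhaim, $f(0)=0$ and $f'(0)>1>f'(\infty)$. So $f$ has a positive fixed point, and for $0<\beta<1$ both transversality conditions can be replaced by finiteness on $(0,\infty)$.

**Remark 2** For $f(k)=Ak$, the set $\mathcal W$ reduces to $V$ only when $A=1$. For $A<1$ one may take $\varphi(x)=x$, and the solutions of Theorem 2(ii) are
$$W^\kappa(x)=\max_{0<z\le x}\{V(x-z)-\kappa z^{-\gamma_0}\},\qquad x>0.$$
They describe a planner who sets aside a stock $z$ and never consumes it.

### 7.2 Example 2: costly storage

The state is $(r,k)$, where $r$ is fuel and $k$ is food. Keeping a unit of food for one period uses a unit of fuel, and both goods are consumed. Thus $0<\beta<1$ and
$$\Gamma(r,k)=\{(r',k')\ge0:\ k'\le k,\ r'+k'\le r\},\qquad F=\ln(r-r'-k')+\ln(k-k').$$

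The graph is a cone and (A1)–(A4) hold. For (A5), note that the path $2^{-t}(r,k)$ has finite utility when $0<k<r$, and use free disposal.

For $t\ge1$ we have $K_t=\{(r,k)\ge0:r+tk\le1\}$. Hence $q_t=1/(t+1)$, and no strictly positive stock can be maintained. A strictly positive stock $(r,k)$ can be multiplied by $r/(r+k)$, and no stock can grow. So $\rho_0=\rho_\infty=1$.

By Corollary 1, $V$ is the only u.s.c. solution that is finite on $X^\circ$. By Theorem 4(ii), value iteration nevertheless fails from some non-positive function that is continuous and finite on $X^\circ$. Uniqueness without transversality conditions therefore does not imply convergence of the algorithm from every function in $\mathcal F$ that is finite on $X^\circ$.
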